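\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{An Elementary Proof of the Detection Boundary\\ for Correlated Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the theorem of Zhang and Wu on detecting sparse regression coefficients under Toeplitz correlation. The theorem identifies the detection boundary and says that the innovated Higher Criticism (iHC) attains it. Its original proof invokes a theorem of Hall and Jin, which rests on decay estimates for inverse matrices and Cholesky factors. Our proof needs no such estimates. Below the boundary, a trigonometric polynomial lying above the reciprocal spectral density reduces the problem to a product likelihood. Above the boundary, the triangular form of the transformation allows a direct count of small $p$-values. The argument covers every positive continuous spectral density, unequal signal sizes, and both one- and two-sided $p$-values. We also state the conditions that the original formulation leaves out, and show by examples that they cannot be dropped.
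\end{abstract}

\section{Introduction}

The Higher Criticism (HC) is a goodness-of-fit statistic for detecting signals that are too rare and too weak to be found one at a time. For ordered $p$-values $P_{(1)}\le\dots\le P_{(n)}$ it is
\begin{equation}\label{eq.HC}
HC=\max_{i:\ 1/n\le P_{(i)}\le 1/2}\ \frac{i-nP_{(i)}}{\sqrt{nP_{(i)}(1-P_{(i)})}},
\end{equation}
with $\max\emptyset=-\infty$. Suppose that $n^{1-\alpha}$ out of $n$ independent standard normal variables are shifted by $\sqrt{2s\log n}$. Then no test works when $s<\rho(\alpha)$, and the HC works when $s>\rho(\alpha)$, where
\[
\rho(\alpha)=\begin{cases}\alpha-1/2,&1/2<\alpha\le3/4,\\ (1-\sqrt{1-\alpha})^2,&3/4<\alpha<1\end{cases}
\]
\citep{Ingster1997,Donoho2004}.

\citet[Section 4.1.2]{Zhang2018} carried this boundary to the generalized linear model (GLM) with correlated covariates, with the iHC as the optimal test. We take this as their main theorem. It is the last of their four theorems, and the other three are obtained by direct calculation. Its proof consists of a rescaling and an appeal to Theorem 5.1 of \citet{Hall2010}, so the difficulty lies in that result. Hall and Jin first show, building on \citet{Jaffard1990}, that polynomial decay of a correlation matrix passes to its inverse and to its Cholesky factor. They then compare experiments in Hellinger distance and use empirical process theory. Related boundaries are given by \citet{Arias2011} for designs of low coherence and by \citet{Jin2016} for sparse precision matrices. Both place their assumptions on the inverse of the correlation matrix considered here, and both apply the HC to marginal statistics rather than to the banded transformation in the theorem.

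In this paper we never estimate the decay of an inverse or of a Cholesky factor. Three observations make that possible. First, the lower bound only needs a banded matrix that dominates the precision matrix and has nearly the same diagonal. The Weierstrass approximation theorem supplies one with a \emph{fixed} bandwidth. Secondly, each row of the iHC transformation is a normalized row of the inverse of a smaller Toeplitz matrix. Thus one completion of the square gives the sharp constant on both sides of the boundary. Thirdly, interference between signals need not be bounded. If it shifts many coordinates, the two-sided HC detects those. If it does not, many signals land where it is small. Beyond these observations, the Gaussian proof uses only normal tail estimates and the inequalities of Markov, Chebyshev and Cauchy--Schwarz.

Several ingredients are borrowed. The truncated second moment goes back to \citet{Ingster1997}, and counting exceedances of $\sqrt{2q\log n}$ is from \citet{Donoho2004}. Adding noise, reducing to a banded model, counting close pairs between two supports, and splitting the indices into independent classes are ideas of \citet{Hall2010}; close pairs are also counted by \citet{Mukherjee2015}. Lemma~\ref{lem.toeplitz} is classical, its limit being the interpolation formula of \citet{Kolmogorov1941}. Our contribution is the use of the three observations to remove the decay theory.

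Section~\ref{Sect.Models} sets up the models. Section~\ref{Sect.Trans} defines the transformation, states the results, and compares them with the original formulation. Section~\ref{Sect.Discuss} discusses their scope. Appendix A contains all proofs, and Appendix B gives the examples.

\section{Models of Hypotheses}\label{Sect.Models}

In the Gaussian mean model (GMM) we observe
\begin{equation}\label{eq.GMM}
T\sim N(\mu,\Sigma)
\end{equation}
with a known $n\times n$ correlation matrix $\Sigma$, and test $H_0:\mu=0$. Let $\phi$ and $\bar\Phi$ be the standard normal density and survival function. A standardized statistic with value $x$ has one-sided $p$-value $\bar\Phi(x)$ and two-sided $p$-value $2\bar\Phi(|x|)$.

In the GLM the responses $Y_1,\dots,Y_N$ are independent, with densities $\exp\{y\theta_k-c(\theta_k)\}$ relative to a fixed measure, where
\[
\theta=X\beta+Z\gamma .
\]
As in the proofs of \citet{Zhang2018}, the link is canonical and the dispersion is one. The design $[X,Z]$ has full column rank, $\beta\in\mathbb R^n$, and $\gamma$ is an unknown nuisance parameter. We test $H_0:\beta=0$. Let $W$ be the diagonal matrix of null variances of the responses and $\hat Y_0$ the vector of fitted values under $H_0$. Put
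\[
G=X'WX-X'WZ(Z'WZ)^{-1}Z'WX,\qquad \Lambda={\rm diag}\big((G^{-1})_{jj}^{-1/2}\big).
\]
Zhang and Wu write $G$ as $\tilde X'(I-\tilde H)\tilde X$. The statistics of the joint model-fitting are
\[
T=\Lambda G^{-1}X'(Y-\hat Y_0).
\]
Whenever a statistic is computed, $W$ is evaluated at the null maximum likelihood estimate (MLE).

In the linear model (LM) with known error variance we may scale that variance to one. Then $W=I$ and $\hat Y_0=HY$, where $H$ projects onto the columns of $Z$. Since $X'(I-H)Y\sim N(G\beta,G)$, model (\ref{eq.GMM}) holds exactly, with $\mu=\Lambda\beta$ and $\Sigma=\Lambda G^{-1}\Lambda$. From $\Sigma^{-1}=\Lambda^{-1}G\Lambda^{-1}$ we obtain
\begin{equation}\label{eq.scale}
\frac{(\Sigma^{-1}T)_j}{\sqrt{(\Sigma^{-1})_{jj}}}=\frac{X_j'(Y-\hat Y_0)}{\sqrt{G_{jj}}},
\qquad \mu_j^2(\Sigma^{-1})_{jj}=\beta_j^2G_{jj}.
\end{equation}
The first identity is Zhang and Wu's observation that the innovated transformation turns joint statistics into marginal ones. The second converts signal sizes between the two models.

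\section{Data Transformations}\label{Sect.Trans}

In this section we first record two facts of linear algebra, and then state the detection boundary.

\subsection{Transformations Under the GMM}

Write $\av g=(2\pi)^{-1}\int_{-\pi}^{\pi}g(t)\,dt$. For a real even function $g$, let $\Sigma_m(g)$ be the $m\times m$ Toeplitz matrix with entries $\av{g(t)e^{i(j-k)t}}$. The symbol $\preceq$ denotes the positive semidefinite order.

\begin{lemma}\label{lem.toeplitz}
Let $f$ be even, continuous and strictly positive on the circle, and put $\kappa=\av{1/f}$. Then $\Sigma_m(f)^{-1}\preceq\Sigma_m(1/f)$, and $(\Sigma_m(f)^{-1})_{jj}\to\kappa$ as $\min(j,m-j)\to\infty$.
\end{lemma}

The transformation of \citet{Hall2010} has bandwidth $b=\lceil\log n\rceil$. Let $U$ be lower triangular with positive diagonal and $U\Sigma U'=I$. Form $\bar U$ by keeping only the entries $U_{ij}$ with $j\le i<j+b$ and scaling each column to length one. Set $V=\bar U'U$. The iHC is the statistic (\ref{eq.HC}) computed from the $p$-values $P_1,\dots,P_n$ of the coordinates of $VT$.

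\begin{lemma}\label{lem.V}
The coordinates of $VT$ have variance one, and coordinates at distance at least $b$ are uncorrelated. If $m=\min(j+b-1,n)$ and $\Sigma_m$ is the leading $m\times m$ block of $\Sigma$, then
\[
V_{jk}=\frac{(\Sigma_m^{-1})_{jk}}{\sqrt{(\Sigma_m^{-1})_{jj}}}\quad(k\le m),\qquad V_{jk}=0\quad(k>m).
\]
\end{lemma}

\subsection{Transformations Under the GLM}

We begin with the LM, under the following assumptions.
\begin{enumerate}
\item[(A)] Fix $\alpha\in(1/2,1)$ and let $K=\lfloor n^{1-\alpha}\rfloor$. Under $H_1$ the support $S$ of $\beta$ is a uniformly random $K$-subset of $\{1,\dots,n\}$, and $\beta_j=\sqrt{2r_j\log n}$ for $j\in S$. The numbers $r_j>0$ are nonrandom and may depend on $n$. Put $s_j=r_jG_{jj}$.
\item[(B)] $\Sigma=\Sigma_n(f)$ for a fixed spectral density $f$ that is even, continuous and strictly positive on the circle.
\end{enumerate}
The boundary $r_j=\rho(\alpha)/G_{jj}$ of Zhang and Wu is the equation $s_j=\rho(\alpha)$. Error probabilities are maximized over $\gamma$, and under $H_1$ they are then averaged over $S$.

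\begin{theorem}\label{thm.main}
Consider the LM under (A) and (B), and let $n\to\infty$.
\begin{enumerate}
\item If $\limsup_n\max_js_j<\rho(\alpha)$, the smallest possible sum of the type I and type II errors tends to $1$.
\item The test that rejects when the iHC is at least $(\log n)^{5/2}$ has type I error tending to $0$, with either kind of $p$-value.
\item If $\liminf_n\min_js_j>\rho(\alpha)$, this test with two-sided $p$-values has power tending to $1$. The same holds with one-sided $p$-values if the signals are weak, in the sense that $\max_js_j\le n^{o(1)}$.
\end{enumerate}
\end{theorem}

For other responses, Zhang and Wu use the normal limit of $T$ as $N\to\infty$. The usual regularity condition for that limit is the following.
\begin{enumerate}
\item[(R)] For each fixed $n$, as $N\to\infty$, the covariates are bounded and fixed in number, and the entries of $Z\gamma_0$ stay in a compact subset of the interior of the natural parameter space. Here $\gamma_0$ is the true nuisance parameter. With $W$ evaluated at $\gamma_0$, the matrix $N^{-1}[X,Z]'W[X,Z]$ has a positive definite limit $J$.
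\end{enumerate}

\begin{theorem}\label{thm.GLM}
Consider the GLM under (R). Assume (A) with $s_j$ not depending on $N$, and (B) for the limit of $\Lambda G^{-1}\Lambda$. Then the conclusions of Theorem~\ref{thm.main} hold as $N\to\infty$ and then $n\to\infty$, with parts 2 and 3 evaluated at $\gamma_0$. Consequently they hold jointly whenever $N\ge N_0(n)$, for a suitable sequence $N_0$.
\end{theorem}

Some remarks relate these statements to the original. First, the test, its bandwidth, its range of $p$-values, its threshold and the boundary are unchanged. The strict inequalities are read with a margin that does not vanish with $n$, as in the theorem of Hall and Jin.

Secondly, Zhang and Wu assume that $|\Sigma_{jk}|$ decays at a summable polynomial rate. That makes the Fourier series of $f$ converge uniformly, so it implies the continuity in (B). We need no rate.

Thirdly, three of our conditions are not written in the original statement, and without any one of them it is false (Appendix B). Positivity of $f$ is assumption (5.1) of \citet{Hall2010}, which the original proof imports. For non-Gaussian responses $N>n$ does not suffice, and the original proof uses the normal limit, as Theorem~\ref{thm.GLM} does. Finally, one-sided $p$-values need an upper bound on the signals. The result of Hall and Jin treats only two-sided $p$-values and signals of one common size $\sqrt{2r\log n}$ with $r$ fixed. Thus our theorems cover every case that the original proof reaches.

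\section{Discussion}\label{Sect.Discuss}

The proof separates the two roles of the correlation. Its effect on the boundary is the single constant $\kappa$ of Lemma~\ref{lem.toeplitz}. The remaining dependence costs a constant factor in the lower bound and powers of $\log n$ in the upper bound, and neither changes an exponent of $n$.

Two questions lie outside this paper. First, \citet{Hall2010} also give bounds for matrices that are not Toeplitz, where our polynomial majorant is unavailable. Secondly, Theorem~\ref{thm.GLM} gives no rate for $N_0(n)$. For binary responses and certain binary designs, the required amount of replication was determined by \citet{Mukherjee2015}.

\appendix
\section*{Appendix A: Proofs}

\subsection*{Proof of Lemma \ref{lem.toeplitz}}

For $x\in\mathbb R^m$ let $\hat x(t)=\sum_kx_ke^{ikt}$, so that $x'\Sigma_m(g)x=\av{g|\hat x|^2}$. Completing the square gives
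\[
x'\Sigma_m(f)^{-1}x=\max_{v\in\mathbb R^m}\{2x'v-v'\Sigma_m(f)v\}
=x'\Sigma_m(1/f)x-\min_{v\in\mathbb R^m}\av{f\,|\hat v-\hat x/f|^2}.
\]
This proves the inequality. Now let $x$ be the $j$th unit vector, so that the first term on the right is $\kappa$. We may take $\hat v=e^{ijt}g$ for any real cosine polynomial $g$ of degree less than $\min(j,m-j)$. The minimum is then at most $\av{f\,(g-1/f)^2}$, which can be made arbitrarily small by the Weierstrass theorem. \qed

\subsection*{Proof of Lemma \ref{lem.V}}

The covariance matrix of $VT$ is $\bar U'\bar U$. The columns of $\bar U$ are unit vectors, and columns at distance at least $b$ have disjoint supports. This proves the first claim. Since $U$ is lower triangular, its leading block $U_m$ satisfies $U_m\Sigma_mU_m'=I$. Hence $\sum_{i\le m}U_{ij}U_{ik}$ equals $(\Sigma_m^{-1})_{jk}$ for $k\le m$, and it vanishes for $k>m$. This sum is the inner product of the truncated $j$th column with the $k$th column of $U$. For $k=j$ it is the squared length of the truncated column. \qed

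\subsection*{Proof of Theorem \ref{thm.main}}

By (\ref{eq.scale}), $\mu_j=A_j\one\{j\in S\}$, where $A_j>0$ and $A_j^2(\Sigma^{-1})_{jj}=2s_j\log n$. By Lemmas~\ref{lem.toeplitz} and \ref{lem.V}, uniformly for $b\le j\le n-b$,
\begin{equation}\label{eq.size}
\kappa A_j^2=(1+o(1))\,2s_j\log n,\qquad V_{jj}\to\sqrt\kappa .
\end{equation}
Call $S$ \emph{regular} if it lies in $[b,n-b]$ and its points are more than $2b$ apart. By the union bound this fails with probability $O(bK^2/n)=o(1)$.

Both sides of the boundary are governed by the function
\begin{equation}\label{eq.h}
h(s)=\max_{0\le q\le1}\{q-2(\sqrt q-\sqrt s)^2\}=
\begin{cases}2s,&0\le s\le1/4,\\ 1-2(1-\sqrt s)^2,&1/4\le s\le1.\end{cases}
\end{equation}
The maximum is attained at $q=\min(4s,1)$. The function $h$ is strictly increasing, and $h(\rho(\alpha))=2\alpha-1$.

\subsubsection*{Part 1: below the boundary}

Take $\gamma=-(Z'Z)^{-1}Z'X\beta$ under both hypotheses. Then $Y\sim N((I-H)X\beta,I)$, and $T$ is sufficient. So it is enough to show that the total variation distance between the two laws of $T$ tends to $0$.

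\emph{Removing noise.} Fix $s$ with $\limsup\max_js_j<s<\rho(\alpha)$. By the Weierstrass theorem there is a cosine polynomial $g\ge1/f$, of some degree $d$, with $(\av g/\kappa)\limsup\max_js_j<s$. Put $\Gamma=\Sigma_n(g)$. Lemma~\ref{lem.toeplitz} gives $\Sigma^{-1}\preceq\Gamma$, that is, $\Gamma^{-1}\preceq\Sigma$. Thus $T$ can be generated by adding independent noise to $T^\circ\sim N(\mu,\Gamma^{-1})$, and it suffices to treat $T^\circ$.

Let $\xi=\Gamma T^\circ/\sqrt{\av g}$ and $a_j=A_j\sqrt{\av g}$. The matrix $\Gamma$ has diagonal $\av g$, and $\Gamma_{jk}=0$ for $|j-k|>d$. Under $H_0$ the $\xi_j$ are therefore standard normal, and groups of them more than $d$ apart are independent. Let $n$ be so large that $b\ge d$. For regular $S$ the likelihood ratio is
\[
\exp(\mu'\Gamma T^\circ-\mu'\Gamma\mu/2)=\prod_{j\in S}\exp(a_j\xi_j-a_j^2/2),
\]
and $a_j^2\le2s\log n$ for large $n$ by (\ref{eq.size}).

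\emph{One coordinate.} Put $\tau=\sqrt{2\log n}$ and $\ell_j=\exp(a_j\xi_j-a_j^2/2)\one\{\xi_j\le\tau\}$. For $b\le j\le n-b$,
\begin{align}
1-\E_0\ell_j&=\bar\Phi(\tau-a_j)\le n^{-(1-\sqrt s)^2}=o(1/K),\label{eq.first}\\
\E_0\ell_j^2&=\int_{-\infty}^{\tau}\frac{\phi(x-a_j)^2}{\phi(x)}\,dx\le1+M,\qquad M=\tau n^{h(s)}.\label{eq.second}
\end{align}
In (\ref{eq.first}) we used $1-2(1-\sqrt s)^2\le h(s)<2\alpha-1$. In (\ref{eq.second}) the integrand is at most $\phi(x)$ for $x<0$. For $x=\sqrt{2q\log n}$ and $a_j=\sqrt{2s'\log n}$, it is at most $n^{q-2(\sqrt q-\sqrt{s'})^2}\le n^{h(s')}\le n^{h(s)}$.

\emph{The mixture.} Define
\[
L=\E_S\Big[\one\{S\text{ regular}\}\prod_{j\in S}\ell_j\Big].
\]
Independence and (\ref{eq.first}) give $\E_0L\to1$. For two regular sets $S$ and $S'$, pair $j\in S$ with $k\in S'$ when $|j-k|\le d$. Each point has at most one partner, and the pairs and the unpaired points form independent groups. In $\E_0\prod_{j\in S}\ell_j\prod_{k\in S'}\ell_k$, an unpaired point contributes a factor at most $1$. A pair contributes at most $1+M$, by Cauchy--Schwarz. The number of pairs is $|S'\cap B|$, where $B$ is the set of at most $(2d+1)K$ indices within distance $d$ of $S$.

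Now let $S'$ be an independent copy of $S$. Since $\Pp(F\subset S')\le(K/n)^{|F|}$ for every fixed set $F$,
\begin{equation}\label{eq.overlap}
\E_0L^2\le\E(1+M)^{|S'\cap B|}=\E_S\sum_{F\subset B}M^{|F|}\,\Pp(F\subset S')
\le\Big(1+\frac{MK}{n}\Big)^{(2d+1)K}.
\end{equation}
The right side tends to $1$, because $MK^2/n\le\tau n^{h(s)+1-2\alpha}\to0$. Hence $\E_0|L-1|\to0$. The full likelihood ratio $\bar L$ satisfies $\bar L\ge L$ and $\E_0\bar L=1$, so $\E_0|\bar L-1|\to0$ as well. This proves part 1.

\subsubsection*{Part 2: the null hypothesis}

Let $C(t)=\#\{j:P_j\le t\}$. Split the indices into their $b$ residue classes modulo $b$. By Lemma~\ref{lem.V}, for $1\le k\le n$ each class contributes to $C(k/n)$ a binomial variable $C'$ of mean at most $k$. With $\lambda=k^{-1/2}\le1$,
\[
\E_0e^{\lambda(C'-\E_0C')}\le\exp\{k(e^\lambda-1-\lambda)\}\le e.
\]
Thus $C'-\E_0C'>2\sqrt k\log n$ has probability at most $e/n^2$. Outside an event of probability $eb/n$, we therefore have $C(k/n)-k\le2b\sqrt k\log n$ for all $k$.

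If $u=P_{(i)}\in[1/n,1/2]$ and $k=\lceil nu\rceil$, then $i-nu\le C(k/n)-k+1$ and $nu(1-u)\ge k/4$. So $HC\le4b\log n+2=o((\log n)^{5/2})$, which proves part 2.

\subsubsection*{Part 3: above the boundary}

Given $S$, the vector $VT$ has mean $\nu=V\mu$. By Lemma~\ref{lem.V}, the number of $p$-values in any interval has conditional variance at most $2b$ times its conditional mean. Suppose that, for a fixed $\eta>0$ and some $t\in[1/n,1/2]$,
\begin{equation}\label{eq.criterion}
\Delta:=\E[C(t)\mid S]-nt\ge n^\eta\sqrt{nt},\qquad
\E\big[\#\{j:1/n\le P_j\le t\}\mid S\big]\ge n^\eta .
\end{equation}
By Chebyshev's inequality, with conditional probability $1-O(bn^{-\eta})$ we have $C(t)-nt\ge\Delta/2$ and some $p$-value lies in $[1/n,t]$. The largest such $p$-value has rank $C(t)$, so
\[
HC\ge\frac{C(t)-nt}{\sqrt{nt}}\ge n^\eta/2 .
\]
It remains to verify (\ref{eq.criterion}) for all $S$ outside a set of probability $o(1)$. Let $D=\#\{j:|\nu_j|>1\}$, and first take two-sided $p$-values. Then $\Pp(P_j\le t\mid S)$ equals $t$ at $\nu_j=0$ and increases strictly with $|\nu_j|$.

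\emph{The case $D>n/8$.} Take $t=1/2$. Then $\Delta$ is at least a positive constant times $n$. Except with probability at most $K/\sqrt n=o(1)$, we have $\min S>\sqrt n$. In that event $\nu_j=0$ for $j\le\sqrt n-b$ by Lemma~\ref{lem.V}, so these $P_j$ are uniform. Hence (\ref{eq.criterion}) holds with $\eta=1/4$.

\emph{The case $D\le n/8$.} Fix $s\in(\rho(\alpha),1)$ below $\liminf\min_js_j$, and put $a=\sqrt{2s\log n}$. We first show that $\nu_j\ge a$ for at least $K/10$ indices.

Let $w_j=\sum_{k<j}V_{jk}\mu_k$, and call $j$ \emph{quiet} if $b\le j\le n/2$ and $|w_j|\le1$. Reveal $S$ from left to right. Whether $j$ is quiet is determined by $S\cap[1,j)$. Given this set, $j\in S$ has probability $p_j=|S\cap[j,n]|/(n-j+1)$. Hence the terms of
\[
\sum_j\one\{j\text{ quiet}\}\,(\one\{j\in S\}-p_j)
\]
are orthogonal, and the sum has second moment at most $\sum_j\E p_j=K$. So, with unconditional probability tending to $1$, this sum is at least $-K^{2/3}$, the set $S$ is regular, and at least $K/3$ of its points exceed $n/2$. The last property gives $p_j\ge K/(3n)$ for $j\le n/2$.

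Consider such an $S$ with $D\le n/8$. We have $w_j=\nu_j$ unless $S$ meets $[j,j+b)$, which happens for at most $bK$ indices. There are thus at least $n/2-b-n/8-bK\ge n/3$ quiet indices, and at least $K/9-K^{2/3}\ge K/10$ of them belong to $S$. At each of these, regularity and (\ref{eq.size}) give $\nu_j=w_j+V_{jj}A_j\ge a$, as claimed.

Since $h(s)>2\alpha-1$, by (\ref{eq.h}) we can fix $q\in(s,1)$ such that
\begin{equation}\label{eq.q}
1-\alpha-(\sqrt q-\sqrt s)^2>(1-q)/2 .
\end{equation}
Let $x=\sqrt{2q\log n}$, and let $t=n^{-q+o(1)}$ be the $p$-value of $x$. Write $\pi(v)$ for the probability that an $N(v,1)$ variable has $p$-value at most $t$. Then $\pi(a)=n^{-(\sqrt q-\sqrt s)^2+o(1)}$, which exceeds $t$ by a positive power of $n$. Therefore
\begin{equation}\label{eq.gain}
\Delta=\sum_j\{\pi(\nu_j)-t\}\ge\frac K{10}\{\pi(a)-t\}=n^{1-\alpha-(\sqrt q-\sqrt s)^2+o(1)} .
\end{equation}
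By (\ref{eq.q}), this gives the first inequality in (\ref{eq.criterion}) for small $\eta$. For the second, at least $7n/8$ coordinates have $|\nu_j|\le1$. Each of them falls in $[x,x+1]$ with probability at least $\phi(x+2)=n^{-q+o(1)}$. Its $p$-value then lies in $[1/n,t]$, because $q<1$. The expected count is at least $n^{1-q+o(1)}$, which completes the two-sided proof.

\emph{One-sided $p$-values.} Now $\max_jA_j\le n^{o(1)}$, since $(\Sigma^{-1})_{jj}\ge1$. Also $\|V\|^2\le\|\bar U'\bar U\|\,\|\Sigma^{-1}\|\le2b/\min f$. Hence
\[
\sum_j\nu_j^2\le Kn^{o(1)},\qquad
\E\Big|\sum_j\nu_j\Big|\le\frac Kn\,\|V'\one\|_1\max_jA_j\le K\|V\|\max_jA_j\le Kn^{o(1)},
\]
where $\one$ is the vector of ones. The first bound rules out the case $D>n/8$. In the other case only (\ref{eq.gain}) needs a change, because $\pi(v)=\bar\Phi(x-v)$ is less than $t$ for $v<0$. For large $n$ and all real $v$,
\[
\pi(v)-t\ge\{\pi(a)-t\}\one\{v\ge a\}+\phi(x)(v-v^2).
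\]
This follows from convexity of $\pi$ on $(-\infty,x]$ when $v\le1$, and from monotonicity when $v>1$. Sum it over $v=\nu_j$. By the two bounds above and Markov's inequality, with probability tending to $1$ the last term costs at most $Kn^{-q+o(1)}$. This is negligible beside the right side of (\ref{eq.gain}), so (\ref{eq.criterion}) holds again. \qed

\subsection*{Proof of Theorem \ref{thm.GLM}}

Fix $n$. There are finitely many supports $S$, and for each of them $\sqrt N\beta$ converges to a vector $u$. Under the parameter $(0,\gamma_0)$, Lyapunov's central limit theorem shows that the score $\zeta=N^{-1/2}[X,Z]'(Y-\E_0Y)$ converges in law to $N(0,J)$. By (R) and Taylor's formula for $c$, the log likelihood ratio of $(0,\gamma_0)+(v+o(1))/\sqrt N$ is
\begin{equation}\label{eq.LAN}
v'\zeta-v'Jv/2+o_P(1).
\end{equation}
Partition $\zeta$ and $J$ according to $X$ and $Z$, and put
\[
\zeta^*=\zeta_X-J_{XZ}J_{ZZ}^{-1}\zeta_Z,\qquad \bar G=J_{XX}-J_{XZ}J_{ZZ}^{-1}J_{ZX}=\lim G/N .
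\]
Then $\zeta^*$ converges in law to $N(0,\bar G)$.

For part 1, choose the nuisance parameter under $H_1$ so that $v=(u,-J_{ZZ}^{-1}J_{ZX}u)$. Then (\ref{eq.LAN}) becomes $u'\zeta^*-u'\bar Gu/2+o_P(1)$. Its limit is the log likelihood ratio of the GMM that corresponds to $\bar G$ and $u$. Averaging over $S$, the mixture likelihood ratio $L_N$ converges in law to the Gaussian one, say $L_\infty$. Every test has error sum at least $\E_0\min(1,L_N)$, and this converges to $\E_0\min(1,L_\infty)$. By part 1 of the preceding proof, the limit tends to $1$ with $n$.

For parts 2 and 3, concavity of the log likelihood and (\ref{eq.LAN}) show that the null MLE satisfies $\sqrt N(\hat\gamma-\gamma_0)=J_{ZZ}^{-1}\zeta_Z+o_P(1)$. Taylor's formula then gives $N^{-1/2}X'(Y-\hat Y_0)=\zeta^*+o_P(1)$. The estimated matrices $G/N$, $\Sigma$ and $V$ converge in probability to their limits.

We now use Le Cam's lemmas \citep[Chapter 6]{vdV1998}: an expansion (\ref{eq.LAN}) with $\zeta\to N(0,J)$ implies that $o_P(1)$ terms remain $o_P(1)$ under the alternative, and that $\zeta\to N(Jv,J)$ there. With $v=(u,0)$ we get $\zeta^*\to N(\bar Gu,\bar G)$. So $VT$ converges in law to its counterpart in the GMM, under $H_0$ and for every $S$.

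Each ratio in (\ref{eq.HC}) is strictly decreasing in $P_{(i)}$. The boundary of the rejection region therefore lies in finitely many hyperplanes on which a coordinate of $VT$ is constant, and it has limiting probability zero. The rejection probabilities converge to the Gaussian ones, and Theorem~\ref{thm.main} applies. Finally, choose $N_0(n)$ so that these probabilities and $\E_0\min(1,L_N)$ are within $1/n$ of their limits for $N\ge N_0(n)$. \qed

\section*{Appendix B: Examples on the Assumptions}

In each example the correlations satisfy the polynomial decay condition of \citet{Zhang2018}.

\subsection*{A spectral density with a zero}

Let $f(t)=1-\cos t$ and $s_j=\rho(\alpha)/2$. Then $(\Sigma^{-1})_{jk}=2j(n+1-k)/(n+1)$ for $j\le k$. Scale $\Sigma^{-1}$ to have unit diagonal and take $j=\lceil n/2\rceil$. All entries of row $j$ are positive, and for large $n$ those with $n/4\le k\le3n/4$ exceed $1/2$. The $j$th marginal statistic in (\ref{eq.scale}) has variance one, and for most $S$ its mean is of order $K\sqrt{\log n}$. It detects the signals, so part 1 fails.

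\subsection*{Logistic regression with $N=2n$}

This example is a special case of the results of \citet{Mukherjee2015}. Let there be no control covariates, and let each column of $X$ be the indicator of its own pair of subjects. Then $\Sigma=I$. The likelihood ratios of the pairs are independent under $H_0$, have mean $1$, and are at most $4$. The calculation (\ref{eq.overlap}) bounds the second moment of the mixture by $(1+3K/n)^K\to1$. No test works, however large the signals are, so part 3 fails.

\subsection*{One-sided $p$-values with very large signals}

Let $\Sigma=(I+R)/2$ with $R_{jk}=2^{-|j-k|}$. For each leading block, $Q=R_m^{-1}$ is positive definite and tridiagonal, with negative entries next to the diagonal. For large $\lambda$, the series
\[
(I+Q)^{-1}=\lambda^{-1}\sum_{i\ge0}\{I-(I+Q)/\lambda\}^i
\]
shows that all entries of $(I+Q)^{-1}$ are positive. Hence $\Sigma_m^{-1}=2\{I-(I+Q)^{-1}\}$ is negative off the diagonal. By Lemma~\ref{lem.V}, $V_{jk}<0$ for $k<j$ and $V_{jk}\le0$ for $k>j$.

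Choose $A_n,A_{n-1},\dots,A_1$ in turn, so large that $s_k\ge1$ and $|V_{jk}|A_k\ge V_{jj}A_j$ for all $j>k$. Then $\nu_j\le0$ for every $j\ne\min S$. With one-sided $p$-values, each count $C(t)$ exceeds the count for the noise alone by at most one. The proof of part 2 gives $HC\le4b\log n+4$ with probability tending to $1$, so the power tends to $0$.

\end{document}
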